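\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}

\begin{document}

\title{Speed-Oblivious Batch-Processing Coded Computing for Matrix and Tensor Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{\begin{abstract}
\emph{Batch-processing based coded computing} (BPCC) finishes a matrix-vector product as soon as the workers have jointly returned as many results as the task has rows, however unequal their speeds. We ask how much input a worker must receive if the same is to hold for products of several inputs. The tasks considered evaluate a multilinear map on all $K^d$ combinations of the blocks of $d$ inputs; the case $d=2$ is matrix multiplication by row and column blocks. Workers may form linear combinations of the blocks they hold. Over the reals or any sufficiently large field, we construct a linear code that uses no knowledge of the speeds and decodes from any $K^d$ results. For its first $n$ results, a worker needs at most $\lceil n^{1/d}\min\{d^{1/d},1+n^{1/d}/K\}\rceil$ coded blocks of each input, whereas every linear code with this threshold needs at least $n^{1/d}$ blocks of some input. With at least $d$ workers and $K\to\infty$, the worst-case per-input factor $d^{1/d}$, which is $\sqrt2$ for matrices, is optimal among linear schemes. More generally, the optimal factor at threshold $\gamma K^d$, $\gamma\ge1$, is $(d/\gamma)^{1/d}$. When $K$ is a power of two, we also give an explicit code over the complex numbers with factor $2$ and quasi-linear decoding. The main tool is a covering theorem for tensor products of generic subspaces.
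\end{abstract}}

\maketitle

\section{Introduction}

The nodes of a computing cluster rarely run at the same speed, and their speeds are often unknown when the work is handed out. Coded computing \cite{lee} addresses this by making the results of different workers interchangeable. For matrix-vector multiplication, the BPCC framework of Wang \textit{et al.} \cite{wang} takes the idea to its limit. Workers report their results in batches, and the master decodes as soon as the total number of results reaches the number of rows. We call this the \emph{counting rule}. Under it, no reported result is wasted. Wang \textit{et al.} also observed that finer batches call for more data at the workers, and left the tradeoff between speed and storage open.

For a single matrix-vector product, a worker needs one coded row per result. The question changes when the matrix is applied to many vectors, that is, in matrix-matrix multiplication. A worker that holds $a$ blocks of each factor can form $a^2$ products, so $n$ results ought to cost only about $\sqrt n$ blocks. With $d$ inputs they ought to cost about $n^{1/d}$. This reuse of data is what makes parallel matrix multiplication efficient \cite{irony}.

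Data reuse, however, conflicts with the counting rule. The results of a worker that reuses its blocks are confined to a small tensor product of subspaces, and these products can overlap from one worker to another. Moreover, the final value of $n$ is not known in advance, so the data must be economical for every $n$ at once. The codes known to us give up the counting rule, or give up most of the reuse, or are tuned to one value of $n$.

In this paper, we show that both goals can be met together, for any number of inputs and arbitrary speeds. We call the resulting scheme \emph{nested-box coded computing} (NBCC). Each input is cut into $K$ blocks, and the task consists of $M=K^d$ block products. The summation dimension is not split, and workers may combine the blocks they hold. The contributions are as follows.

\begin{enumerate}
\item \textit{The counting rule with near-minimal downloads.} Over a sufficiently large field, NBCC decodes from any $M$ results. Up to rounding, a worker that has done a fraction $t$ of the task has needed at most a fraction
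\[
t^{1/d}\min\{d^{1/d},\,1+t^{1/d}\}
\]
of each input (Theorem~\ref{thm:main}). The counting lower bound is $t^{1/d}$. For matrices, the total download exceeds the counting bound by at most one copy of the inputs, plus two blocks per worker.

\item \textit{The exact worst-case tradeoff.} Suppose there are at least $d$ workers and $K\to\infty$. Among linear schemes that decode from $\gamma M$ results, the least $c$ such that $cn^{1/d}+1$ blocks of each input always suffice for $n$ results tends to $(d/\gamma)^{1/d}$ (Theorem~\ref{thm:opt}). The lower bound holds even if the speeds are known.

\item \textit{A guarantee for every realization of the speeds.} In a model with constant link and computing speeds that does not charge for coding operations, NBCC is slower than any linear scheme designed for those speeds by a factor of at most $d^{1/d}$, plus the transfer time of $d$ blocks. The factor tends to $1$ when no worker does a large share of the task in that scheme (Theorem~\ref{thm:time}).

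\item \textit{Simpler codes with factor $2$.} For $K$ a power of two, we give an explicit code with quasi-linear decoding over fields with suitable roots of unity. We also give a code, over the reals or in characteristic two, in which the workers do no combining at all (Theorem~\ref{thm:explicit}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:model} sets up the model and the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Related Work}
\label{sec:related}

For matrix-vector multiplication, heterogeneous loads were optimized in \cite{hcmm}. Partial work is exploited by BPCC \cite{wang}, by rateless codes \cite{mallick}, and by universally decodable matrices \cite{udm,ganesan}. These works treat the case $d=1$, in which there is no data reuse.

For matrix-matrix multiplication, polynomial codes \cite{yu} and random Khatri--Rao codes \cite{rkrp} obey the counting rule, but they send a new pair of coded blocks for each result. The rateless codes of \cite{flt} do the same. Product codes reuse blocks, but some of their results are redundant \cite{kiani}. The schemes of \cite{das,das2} exploit partial work for storage amounts fixed in advance. Re-encoding at the workers, which we also use, appears in \cite{su} as a way of changing the parameters of a code.

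The closest work is that of Has{\i}rc{\i}o\u{g}lu \textit{et al.} \cite{bivariate}, on bivariate polynomial codes for heterogeneous workers that return results one at a time. Their vertical and horizontal orders obey the counting rule, but a worker runs through one whole input before it uses a second block of the other. Their zigzag orders work in strips of a width $\mu$ fixed in advance, and allow up to $(\mu-2)(K/\mu-1)$ extra results. The download is then of order $\sqrt n$ only for $n$ of order $\mu^2$.

Without coding and with known speeds, minimizing communication leads to an NP-hard problem of partitioning a square \cite{beaumont}. Beaumont and Marchal \cite{marchal} let each worker's square of blocks grow gradually, with the master assigning the products not yet computed. Our boxes grow in a similar way, but coding replaces this coordination.

On the mathematical side, our covering theorem is a linear-algebra relative of the theorem that squares of total area $3$ can cover a unit square \cite{moon}. For $d=2$, independence of generic tensor products of subspaces is governed by Horn's inequalities \cite{belkale}, which we do not use. We instead slice one tensor factor, in the manner of the induction of \cite{aop} for Segre varieties, and distribute the slices by the greedy rule of \cite{graham}. The new ingredient is the analysis of this rule in Lemma~\ref{lem:layer}.

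\section{System Models}
\label{sec:model}

This section describes the task, the class of schemes, and the optimization problem. We write $[n]=\{1,\ldots,n\}$.

\subsection{Computing System}

There is one master and there are $N$ workers. The master has $d\ge1$ inputs over a field $\F$. Input $j$ is cut into blocks $X_{j,1},\ldots,X_{j,K}$ of equal size, where $K\ge2$. For a multilinear map $f$, the master wants the $M=K^d$ values
\begin{equation}
\label{eq:task}
f(X_{1,k_1},\ldots,X_{d,k_d}),\qquad (k_1,\ldots,k_d)\in[K]^d .
\end{equation}
With $d=1$ and $f(Z)=Z\boldsymbol{x}$, this is the task of \cite{wang}. With $d=2$ and $f(Z,Z')=ZZ'$, it is the product of a matrix cut into row blocks and a matrix cut into column blocks. Larger values of $d$ cover, for example, the order-$d$ cross-moment tensor of $d$ groups of features.

\subsection{Computing Schemes}

In a \emph{linear scheme}, each worker is sent a sequence of \emph{coded blocks} $\sum_k u_kX_{j,k}$. It produces a \emph{result} by choosing, for each input, a linear combination of the coded blocks it holds, and evaluating $f$ on these $d$ combinations. Each result is reported when it is ready.

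Suppose the $d$ combinations have coefficient vectors $\bu_1,\ldots,\bu_d\in\F^K$. By multilinearity, the result is the linear combination of the values \eqref{eq:task} with coefficient tensor
\[
\bu_1\otimes\cdots\otimes\bu_d\in(\F^K)^{\otimes d}\cong\F^M .
\]
A set of results is \emph{decodable} if its tensors span $\F^M$.

A scheme has \emph{recovery threshold} $R$ if it gives each worker a fixed list of $R$ results with the following property: whenever $\sum_i n_i\ge R$, the first $n_i$ results of the workers $i\in[N]$ are together decodable. Such a scheme is speed-oblivious, since the lists do not depend on the workers' progress. Necessarily $R\ge M$, and $R=M$ is the counting rule.

Let $a_{i,j}(n)$ be the number of coded blocks of input $j$ that worker $i$ needs for its first $n$ results. This measures both its download and its storage.

\subsection{Problem Formulation}

The following standard count, in the spirit of \cite{irony}, is our benchmark.

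\begin{lemma}
\label{lem:count}
If a worker has produced $n$ results with linearly independent tensors from $a_j$ coded blocks of input $j$, $j\in[d]$, then $\prod_j a_j\ge n$. Hence $\max_j a_j\ge n^{1/d}$ and $\sum_j a_j\ge dn^{1/d}$.
\end{lemma}

When $R=M$, the list of each worker is a basis of $\F^M$, so the lemma applies to every prefix of it. We ask how closely the bound can be approached by all prefixes of all workers:
\begin{equation*}
\begin{aligned}
\mathcal{P}_{\mathrm{main}}:\ &\text{minimize } c\ge0\\
&\text{over linear schemes with threshold } R\\
&\text{subject to } a_{i,j}(n)\le c\,n^{1/d}+1\quad\forall i,j,n .
\end{aligned}
\end{equation*}
The additive block absorbs rounding. We denote the optimal value by $c^*(R)$.

\section{Main Results}
\label{sec:main}

We first reduce $\mathcal{P}_{\mathrm{main}}$ to a covering problem and solve that problem. We then present NBCC, prove its optimality, and describe two simpler codes.

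\subsection{Notation}

A \emph{box} is a vector $\ba=(a_1,\ldots,a_d)\in[K]^d$. Its volume is $|\ba|=\prod_j a_j$, and it is a \emph{cube} if its sides are equal. For $0<s\le1$, put
\begin{equation}
\label{eq:phi}
\varphi_d(s)=\frac{s^d}{1+s+\cdots+s^{d-1}} .
\end{equation}
This function is increasing, because $1/\varphi_d(s)=s^{-1}+\cdots+s^{-d}$. It satisfies $\varphi_d(s)\ge s^d/d$, and $\varphi_d(s)/s^d\to1$ as $s\to0$.

We call $\F$ \emph{large} if it has more than $Q=2dM\binom{NR}{R}$ elements. Every infinite field is large.

\subsection{A Geometric Formulation}

Let $\bu_{i,j,p}$, for $i\in[N]$, $j\in[d]$ and $p\in[K]$, be vectors of length $K$ whose entries are distinct indeterminates. The \emph{grid} of worker $i$ on a box $\ba$ is the set of tensors
\[
\bu_{i,1,p_1}\otimes\cdots\otimes\bu_{i,d,p_d},\qquad p_j\in[a_j].
\]
Given boxes $\ba_i$ for the workers in a set $I$, let $\rk_d(\ba_i:i\in I)$ be the rank of the union of their grids over the field of rational functions. It measures how much of $\F^M$ is covered by generic tensor products of subspaces of the given dimensions.

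A \emph{schedule} gives each worker $i$ a coordinatewise nondecreasing sequence of boxes $\ba_i(1),\ldots,\ba_i(R)$. A \emph{code on the schedule} is obtained by choosing values in $\F$ for the $\bu_{i,j,p}$ and for further scalars $h_{i,n,j,p}$. The $p$-th coded block of input $j$ sent to worker $i$ has coefficient vector $\bu_{i,j,p}$, and the $n$-th result of that worker has tensor
\begin{equation}
\label{eq:result}
\bigotimes_{j=1}^d\ \sum_{p\le a_{i,j}(n)}h_{i,n,j,p}\,\bu_{i,j,p}.
\end{equation}

\begin{lemma}
\label{lem:rado}
Let $R\ge M$. Suppose that, for every $I\subseteq[N]$ and all $n_i\in[R]$,
\begin{equation}
\label{eq:cover}
\rk_d\bigl(\ba_i(n_i):i\in I\bigr)\ge M\min\Bigl\{1,\frac1R\sum_{i\in I}n_i\Bigr\}.
\end{equation}
Then over a large field there is a code on the schedule in which every set of $R$ results is decodable. Independent uniform coefficients from a finite set $S\subseteq\F$ give such a code with probability at least $1-Q/|S|$. Over $\mathbb{R}$, independent Gaussian coefficients do so with probability one.
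\end{lemma}

\subsection{Solution to the Geometric Problem}

To bound $\rk_d$ from below, we cut $\F^M$ into $K$ layers along the last tensor factor. A box whose last side is $a$ can be spent on any $a$ distinct layers. The next lemma shows that a greedy choice loses little. The loss charged to a box depends only on its own size, so a few large boxes do not spoil the efficiency of many small ones.

\begin{lemma}
\label{lem:layer}
Consider $K$ initially empty layers and items $1,\ldots,m$. Item $i$ has a size $w_i>0$ and a multiplicity $a_i\in[K]$. Put $s_i=a_i/K$ and $\rho_i=s_i/(1+w_i)$, and suppose that both $(w_i)$ and $(\rho_i)$ are nonincreasing. For $i=1,\ldots,m$ in turn, add $w_i$ to the loads of the $a_i$ currently lightest layers. Then the final loads $L_1,\ldots,L_K$ satisfy
\[
\frac1K\sum_{y=1}^K\min\{1,L_y\}\ \ge\ \min\Bigl\{1,\sum_{i=1}^m\rho_iw_i\Bigr\}.
\]
\end{lemma}

Induction on $d$ then gives the covering theorem.

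\begin{theorem}
\label{thm:cover}
Over any field, the following hold.
\begin{enumerate}
\item[(a)] For arbitrary boxes $\ba_i$,
\[
\rk_d(\ba_i:i\in I)\ge\min\Bigl\{M,\frac1d\sum_{i\in I}|\ba_i|\Bigr\}.
\]
\item[(b)] If each $\ba_i$ is a cube of side $a_i$, then
\[
\rk_d(\ba_i:i\in I)\ge M\min\Bigl\{1,\sum_{i\in I}\varphi_d(a_i/K)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

In particular, generic boxes of total volume $dM$ span the whole space. The constant $d$ cannot be lowered uniformly in $K$, since by Theorem~\ref{thm:opt} below, $d$ cubes of side $K-1$ do not span it.

\subsection{The NBCC Scheme}

In NBCC, the $n$-th box of every worker is the cube of side
\begin{equation}
\label{eq:side}
a(n)=\min\bigl\{a\in[K]:\ a=K\text{ or }\varphi_d(a/K)\ge n/R\bigr\}.
\end{equation}
Algorithm~\ref{alg:nbcc} summarizes the scheme.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{the blocks $X_{j,k}$ and a threshold $R\ge M$}
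\KwOut{the values \eqref{eq:task}}
Draw the coefficients as in Lemma~\ref{lem:rado}\;
\For{each worker $i$, in parallel, and $n=1,\ldots,R$}{
Obtain the coded blocks $p\le a(n)$ of each input that are not yet held\;
Compute and report the result \eqref{eq:result}\;
}
After $R$ results in total, the master stops the workers and solves the linear system\;
\caption{NBCC}
\label{alg:nbcc}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $R\ge M$ and let $\F$ be large.
\begin{enumerate}
\item[(a)] The schedule \eqref{eq:side} carries a code in which any $R$ results are decodable. With $t=n/R$,
\begin{equation}
\label{eq:bound}
a(n)\le\Bigl\lceil K\,t^{1/d}\min\{d^{1/d},\,1+t^{1/d}\}\Bigr\rceil .
\end{equation}
In particular, for $R=M$,
\begin{equation}
\label{eq:bound0}
a(n)\le\Bigl\lceil n^{1/d}\min\{d^{1/d},\,1+n^{1/d}/K\}\Bigr\rceil .
\end{equation}
\item[(b)] Such a code also exists on every schedule with $|\ba_i(n)|\ge M\min\{1,dn/R\}$ for all $i$ and $n$. The boxes may have any shapes and may differ between workers.
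\end{enumerate}
\end{theorem}

Part (b) is useful when the inputs differ in size, or when a worker has unequal memory limits for them. In both parts the $R$ results need not be prefixes, so reports may be lost, and a worker that runs out of memory can simply stop.

Forming the combinations in \eqref{eq:result} takes at most $dK$ multiply-add operations on blocks. For a product of an $r\times m$ and an $m\times r$ matrix, this is a fraction $O(K^2/r)$ of the cost of one classical block product.

\subsection{Optimality Analysis}

\begin{theorem}
\label{thm:opt}
In any linear scheme, if the results of $d$ workers are together decodable, then one of these workers holds at least $K$ coded blocks of some input. Consequently, for $N\ge d$, $R\ge M$ and a large field,
\[
\frac{K-1}{\lceil R/d\rceil^{1/d}}\ \le\ c^*(R)\ \le\ K\Bigl(\frac dR\Bigr)^{1/d}.
\]
Hence, if $d$ is fixed, $K\to\infty$ and $R/M\to\gamma$, then
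\begin{equation}
\label{eq:tradeoff}
c^*(R)\to(d/\gamma)^{1/d}.
\end{equation}
\end{theorem}

At one end of the tradeoff \eqref{eq:tradeoff}, the counting rule costs a factor $d^{1/d}$ in download. This factor is $1$ for BPCC, $\sqrt2$ for matrices, and less than $1.45$ for every $d$. At the other end, a download of $n^{1/d}+1$ blocks costs a factor $d$ in the threshold.

The lower bound uses a single pattern, in which $d$ workers share the task equally. It therefore applies even to a scheme designed for that pattern. Workers with small shares pay much less than the worst-case factor, as the next statement shows for matrices.

\begin{corollary}
\label{cor:total}
Let $d=2$, $R=M$, and let $\F$ be large. Suppose worker $i$ contributes $t_iM$ results, where $\sum_i t_i=1$. In NBCC these results need at most $2K\sum_i\sqrt{t_i}+2K+2N$ coded blocks in total. Every linear scheme that decodes from the same numbers of results needs at least $2K\sum_i\sqrt{t_i}$.
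\end{corollary}

We now turn to completion time. Suppose that worker $i$ has its own link, which delivers one coded block of any input in time $\delta_i\ge0$. The worker computes its results one at a time, taking time $\pi_i>0$ to compute and report each. Reception and computation overlap. Encoding, local combining and decoding are not charged. In NBCC, the master sends the coded blocks in order of increasing $p$.

\begin{theorem}
\label{thm:time}
Let $R=M$, let $\F$ be large, and let $T$ be the completion time of NBCC. Consider any linear scheme, possibly designed for the given $\delta_i$ and $\pi_i$, whose results are decodable at time $T'$. Suppose no worker has returned more than $t^*M$ results in that scheme by time $T'$. Then
\[
T\le\min\bigl\{d^{1/d},\,1+(t^*)^{1/d}\bigr\}\,T'+d\max_i\delta_i .
\]
If all $\delta_i=0$, then $T\le T'$.
\end{theorem}

For inputs of a given size, the additive term is proportional to $1/K$. The theorem holds for each realization of the speeds. It therefore covers random speeds with any joint distribution, including shifted exponential times per result, and no parameters have to be estimated.

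\subsection{Codes with Simpler Operations}

NBCC requires local combining and the solution of a dense linear system. Either can be avoided if the download factor is raised to $2$. We use a polynomial code \cite{yu} whose exponents interleave the binary digits of the block indices, as in the Morton order \cite{morton}.

Let $K=2^k$, and index the blocks by $\kappa\in\{0,\ldots,K-1\}$, with binary digits $\kappa[0],\ldots,\kappa[k-1]$. Put
\[
e_j(\kappa)=\sum_{l=0}^{k-1}\kappa[l]\,2^{ld+j-1},\qquad
X_j(x)=\sum_\kappa X_{j,\kappa}\,x^{e_j(\kappa)} .
\]
Each $m\in\{0,\ldots,M-1\}$ has a unique representation $m=\sum_j e_j(\kappa_j(m))$. The polynomial
\[
P(x)=f\bigl(X_1(x),\ldots,X_d(x)\bigr)
\]
therefore has degree less than $M$, and its coefficients are exactly the values \eqref{eq:task}.

\begin{theorem}
\label{thm:explicit}
Let $K=2^k$. Each of the following schemes has recovery threshold $M$ and satisfies $a_{i,j}(n)<2n^{1/d}$.
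\begin{enumerate}
\item[(a)] Suppose $\F$ contains a primitive $M$-th root of unity $\omega$, and nonzero elements $z_1,\ldots,z_N$ with distinct $M$-th powers. Result $m+1$ of worker $i$ is $P(z_i\omega^{\mathrm{rev}(m)})$, where $\mathrm{rev}$ reverses the $kd$ binary digits of $m$. Here any $M$ results can be decoded in $O(M\log^2M)$ field operations per entry of an output block.
\item[(b)] Suppose $\F=\mathbb{R}$, or $\F$ has characteristic two and at least $N$ elements. Worker $i$ receives suitably chosen coded blocks $Y_{i,j,0},Y_{i,j,1},\ldots$ of each input $j$. Its result $m+1$ is
\[
f\bigl(Y_{i,1,\kappa_1(m)},\ldots,Y_{i,d,\kappa_d(m)}\bigr),
\]
with no local combining. Over $\mathbb{R}$, independent Gaussian coefficients work with probability one.
\end{enumerate}
\end{theorem}

\subsection{Comparison with Earlier Codes}

Table~\ref{tab:compare} compares three matrix multiplication codes that obey the counting rule. A worker using a polynomial code needs $n$ blocks of each input, or $K$ blocks if it is given the whole input and encodes it locally. The vertical order of \cite{bivariate} needs $\min\{n,K\}$ blocks of one input and $\lceil n/K\rceil$ of the other. At $n=K$, both exceed the counting bound by a factor of order $\sqrt K$, while NBCC exceeds it by at most two blocks per input. The entries are computed from these formulas and from \eqref{eq:side}.

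\begin{table}[h]
\caption{Blocks of the two inputs, in total, needed for a worker's first $n$ results ($d=2$, $K=100$, $R=M$)}
\label{tab:compare}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$n$ & 25 & 100 & 400 & 2500\\ \hline
Polynomial code \cite{yu} & 50 & 200 & 200 & 200\\ \hline
Vertical order \cite{bivariate} & 26 & 101 & 104 & 125\\ \hline
NBCC & 12 & 22 & 46 & 130\\ \hline
Lower bound $2\sqrt n$ & 10 & 20 & 40 & 100\\ \hline
\end{tabular}
\end{table}

The last column shows that an unbalanced order can have a smaller \emph{sum} for a worker with a large share. Theorem~\ref{thm:opt} concerns the worst case over inputs and over $n$.

\section{Conclusion}
\label{sec:conclusion}

The counting rule of BPCC extends to matrix and tensor products with nearly full data reuse and no knowledge of the speeds. For linear schemes over large fields, we determined the asymptotic worst-case tradeoff between the recovery threshold and the per-input download. A single code attains the optimal worst-case factor and also approaches the counting bound for workers with small shares.

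Several questions remain. We have not determined the best factor for the sum of the downloads, or the best factor without local combining, which lies asymptotically between $d^{1/d}$ and $2$. We have not treated splitting of the summation dimension. The results assume exact arithmetic, and we have neither analyzed numerical conditioning nor run experiments.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:count}}

Let $U_j\subseteq\F^K$ be the span of the coefficient vectors of the worker's blocks of input $j$. The tensors of its results lie in $U_1\otimes\cdots\otimes U_d$, which has dimension at most $\prod_j a_j$. The bound on the sum follows from the inequality of arithmetic and geometric means. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:rado}}

We use Rado's theorem in its defect form \cite{rado,perfect}. Let $(B_e)_{e\in E}$ be finite subsets of a vector space. The largest number of linearly independent vectors that can be picked from them, at most one for each index $e$, equals
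\begin{equation}
\label{eq:rado}
\min_{J\subseteq E}\Bigl(\operatorname{rank}\bigcup_{e\in J}B_e+|E\setminus J|\Bigr).
\end{equation}

Fix a set $E$ of $R$ pairs $(i,n)$, and treat the $\bu_{i,j,p}$ as indeterminates. For $e=(i,n)$, let $B_e$ be the grid of worker $i$ on $\ba_i(n)$. Given $J\subseteq E$, let $I$ be the set of workers that occur in $J$, and let $n_i$ be the largest index of worker $i$ in $J$. Then $\sum_{i\in I}n_i\ge|J|$. Since the boxes of a worker are nested, $\bigcup_{e\in J}B_e$ is the union of the grids on the boxes $\ba_i(n_i)$. By \eqref{eq:cover} and $|J|\le R$, its rank is at least $M|J|/R$. Moreover,
\[
\frac{M|J|}{R}+R-|J|=M+(R-|J|)\Bigl(1-\frac MR\Bigr)\ge M .
\]
By \eqref{eq:rado}, there are $M$ elements $e\in E$ and tensors $b_e\in B_e$ that form a basis.

Let $\Delta_E$ be the determinant of the tensors \eqref{eq:result} of these $M$ results, as a polynomial in the scalars $h$ and the entries of the vectors $\bu$. Setting each of the relevant $h$ to $0$ or $1$, we can make the tensor of each result $e$ equal to $b_e$. Hence $\Delta_E\ne0$. Its degree is at most $2dM$.

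The product of the $\Delta_E$ over all $\binom{NR}{R}$ sets $E$ is thus a nonzero polynomial of degree at most $Q$. Wherever it does not vanish, every set of $R$ results is decodable. By the Schwartz--Zippel lemma \cite{schwartz}, it vanishes at a uniformly random point with coordinates in $S$ with probability at most $Q/|S|$. This is less than one if $|S|>Q$. Over $\mathbb{R}$, its zero set has Lebesgue measure zero. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:layer}}

At any stage, let $D_y$ be $1$ minus the current load of layer $y$, so that $D_y\le1$. Let $\Gamma=1-\sum\rho_iw_i$, where the sum is over the items placed so far. For $\tau\ge0$, define
\[
\Phi_i(D,\tau)=\rho_i\tau+\frac1K\sum_{y:\,D_y>\tau}\frac{D_y-\tau+w_i}{1+w_i}.
\]
We claim that, both just before and just after item $i$ is placed,
\begin{equation}
\label{eq:inv}
\Phi_i(D,\tau)\le\Gamma\qquad\text{for all }0\le\tau<\max_yD_y .
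\end{equation}

\medskip
\noindent\textbf{Step 1: The initial state.}
Here $D_y=1$ for all $y$ and $\Gamma=1$. For $0\le\tau<1$,
\[
\Phi_1(D,\tau)=\frac{s_1\tau+1-\tau+w_1}{1+w_1}\le1 .
\]

\noindent\textbf{Step 2: Placing item $i$.}
We drop the index $i$. Let $H$ be the set of the $a=sK$ layers that receive the item. The new state has $D'_y=D_y-w$ for $y\in H$, $D'_y=D_y$ otherwise, and $\Gamma'=\Gamma-\rho w$.

Fix $0\le\tau<\max_yD'_y$, and let $Y=\{y:D_y>\tau\}$. The set $H$ consists of layers with the largest values of $D_y$, so either $H\subseteq Y$ or $Y\subseteq H$.

Suppose $H\subseteq Y$. For each $y\in H$, the numerator $D_y-\tau+w$, which exceeds $w$, either decreases by $w$ or leaves the sum. The other terms do not change. Since $\tau<\max_yD_y$, we may apply \eqref{eq:inv} to get
\[
\Phi(D',\tau)\le\Phi(D,\tau)-\frac{sw}{1+w}\le\Gamma-\rho w=\Gamma' .
\]

Suppose instead that $Y\subseteq H$. Then $D'_y>\tau$ holds exactly when $D_y>\tau+w$, and for these layers $D'_y-\tau=D_y-(\tau+w)$. At least one such layer exists, so $\tau+w<\max_yD_y$. Applying \eqref{eq:inv} at $\tau+w$ gives
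\[
\Phi(D',\tau)=\Phi(D,\tau+w)-\rho w\le\Gamma' .
\]

\noindent\textbf{Step 3: Passing to item $i+1$.}
For $0<x\le1$, the ratio
\[
\frac{x+w}{1+w}=1-\frac{1-x}{1+w}
\]
is nondecreasing in $w\ge0$. Since $w_{i+1}\le w_i$ and $\rho_{i+1}\le\rho_i$, we have $\Phi_{i+1}(D,\tau)\le\Phi_i(D,\tau)$. This proves the claim.

\medskip
\noindent\textbf{Step 4: The final state.}
If every $L_y\ge1$, the lemma holds. Otherwise $\max_yD_y>0$, and we may take $\tau=0$ in \eqref{eq:inv}. Since $(x+w)/(1+w)\ge x$ for $x\le1$,
\begin{align*}
1-\sum_{i=1}^m\rho_iw_i\ \ge\ \Phi_m(D,0)&\ge\frac1K\sum_{y:\,D_y>0}D_y\\
&=1-\frac1K\sum_{y=1}^K\min\{1,L_y\}.
\end{align*}
Rearranging completes the proof. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:cover}}

We use induction on $d$. For $d=1$, the grids are the rows of a matrix of distinct indeterminates. Hence $\rk_1=\min\{K,\sum_ia_i\}$, which gives both parts.

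Let $d\ge2$, and let $\ba_i'$ consist of the first $d-1$ sides of $\ba_i$. Suppose $I_1,\ldots,I_K\subseteq I$ are sets such that each $i$ lies in exactly $a_{i,d}$ of them. We claim that
\begin{equation}
\label{eq:slice}
\rk_d(\ba_i:i\in I)\ge\sum_{y=1}^K\rk_{d-1}(\ba_i':i\in I_y).
\end{equation}
To see this, replace the vectors $\bu_{i,d,p}$, $p\le a_{i,d}$, by the standard basis vectors indexed by those $y$ for which $i\in I_y$. Leave all other indeterminates unchanged. A substitution cannot increase the rank. After this one, the matrix of all grid tensors is block diagonal up to reordering, and its $y$-th block consists of the grids on the boxes $\ba'_i$, $i\in I_y$. This proves \eqref{eq:slice}.

\medskip
\noindent\textbf{Part (a).}
Put $w_i=|\ba_i'|/K^{d-1}\le1$. Take the workers in any order, and add $w_i$ to the loads of the $a_{i,d}$ lightest layers. Let $I_y$ be the set of workers assigned to layer $y$, and let $L_y$ be its final load. The average load is $\sum_i|\ba_i|/M$.

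Any two loads always differ by at most $1$. Indeed, their difference changes only when exactly one of them receives an item. That layer was not the heavier of the two, and it gains at most $1$.

By induction, the $y$-th term of \eqref{eq:slice} is at least
\[
K^{d-1}\min\{1,L_y/(d-1)\}.
\]
If every $L_y\ge d-1$, the sum is $M$. Otherwise every $L_y<d$, so each term is at least $K^{d-1}L_y/d$. The sum is then at least $\frac1d\sum_i|\ba_i|$.

\medskip
\noindent\textbf{Part (b).}
Put $s_i=a_i/K$ and $w_i=\varphi_{d-1}(s_i)$, and order the workers so that $s_i$ is nonincreasing. Then $w_i$ is nonincreasing. By \eqref{eq:phi},
\[
\rho_i=\frac{s_i}{1+w_i}=1-\frac{1}{1+s_i+\cdots+s_i^{d-1}},\qquad \rho_iw_i=\varphi_d(s_i).
\]
Thus $\rho_i$ is nonincreasing too, and Lemma~\ref{lem:layer} applies. Let $I_y$ be the set of items that it places on layer $y$, so that $L_y=\sum_{i\in I_y}\varphi_{d-1}(s_i)$. By \eqref{eq:slice}, the induction hypothesis and Lemma~\ref{lem:layer},
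\begin{align*}
\rk_d(\ba_i:i\in I)&\ge K^{d-1}\sum_{y=1}^K\min\{1,L_y\}\\
&\ge M\min\Bigl\{1,\sum_{i\in I}\varphi_d(s_i)\Bigr\}.
\end{align*}
This completes the induction. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:main}}

We verify \eqref{eq:cover}. If one of the boxes $\ba_i(n_i)$ is $(K,\ldots,K)$, its grid alone has rank $M$. Otherwise, in part (a) we have $\varphi_d(a(n_i)/K)\ge n_i/R$ for every $i\in I$, and Theorem~\ref{thm:cover}(b) gives \eqref{eq:cover}. In part (b) we have $|\ba_i(n_i)|/d\ge Mn_i/R$ for every $i\in I$, and Theorem~\ref{thm:cover}(a) gives \eqref{eq:cover}. The codes now exist by Lemma~\ref{lem:rado}.

It remains to prove \eqref{eq:bound}. Put $\theta=t^{1/d}$, and let $\sigma$ be either $d^{1/d}\theta$ or $\theta(1+\theta)$. We show that $a(n)\le\lceil K\sigma\rceil$ in both cases. This is clear if $\sigma\ge1$. If $\sigma<1$, it suffices to show that $\varphi_d(\sigma)\ge t$, because $\varphi_d$ is increasing.

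For $\sigma=d^{1/d}\theta$, we have $\varphi_d(\sigma)\ge\sigma^d/d=t$. For $\sigma=\theta(1+\theta)<1$, the inequality $d-1\le\binom d2$ gives
\begin{align*}
1+\sigma+\cdots+\sigma^{d-1}&\le1+(d-1)(\theta+\theta^2)\\
&\le(1+\theta)^d .
\end{align*}
Hence $\varphi_d(\sigma)\ge\theta^d=t$. Finally, when $R=M$ we have $t^{1/d}=n^{1/d}/K$, which gives \eqref{eq:bound0}. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:opt}}

Number the $d$ workers $1,\ldots,d$. Suppose that, for every $j\in[d]$, worker $j$ holds fewer than $K$ coded blocks of input $j$. Choose a nonzero linear functional $\xi_j$ on $\F^K$ that vanishes on the coefficient vectors of those blocks. The functional $\xi_1\otimes\cdots\otimes\xi_d$ is nonzero. It vanishes on every result of worker $j$, because its $j$-th factor does. The results of the $d$ workers therefore do not span $\F^M$. This proves the first statement.

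Now take a scheme with threshold $R$ that is feasible for $\mathcal{P}_{\mathrm{main}}$ with constant $c$. The first $\lceil R/d\rceil$ results of each of $d$ workers are together decodable. By the first statement,
\[
K\le c\,\lceil R/d\rceil^{1/d}+1,
\]
which is the lower bound. By \eqref{eq:bound}, NBCC satisfies $a(n)\le K(d/R)^{1/d}n^{1/d}+1$, which is the upper bound. If $R/K^d\to\gamma$ and $K\to\infty$, both bounds tend to $(d/\gamma)^{1/d}$. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor:total}}

By \eqref{eq:bound}, worker $i$ needs at most $K\sqrt{t_i}+Kt_i+1$ blocks of each of the two inputs. Summing over $i$ gives the upper bound. In any scheme, $M$ results that are decodable have independent tensors. By Lemma~\ref{lem:count}, worker $i$ then needs at least $2\sqrt{t_iM}=2K\sqrt{t_i}$ blocks. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:time}}

Among the results that the competing scheme has returned by time $T'$, choose $M$ whose tensors form a basis. Let $n_i\le t^*M$ of them come from worker $i$.

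Fix $k\in[n_i]$, and consider the $k$-th chosen result of worker $i$, in order of computation. When the worker starts it, the blocks it holds suffice for $k$ independent results. By Lemma~\ref{lem:count}, it has received at least $dk^{1/d}$ blocks. It then completes at least $n_i-k+1$ results by time $T'$. Hence
\begin{equation}
\label{eq:clair}
T'\ge dk^{1/d}\delta_i+(n_i-k+1)\pi_i .
\end{equation}

In NBCC, worker $i$ finishes its $n$-th result at time
\[
F_i(n)=\max\{F_i(n-1),\,d\,a(n)\,\delta_i\}+\pi_i,\qquad F_i(0)=0 .
\]
Unrolling this recursion gives, for $n_i\ge1$,
\[
F_i(n_i)=\max_{k\in[n_i]}\bigl\{d\,a(k)\,\delta_i+(n_i-k+1)\pi_i\bigr\}.
\]
Put $c=\min\{d^{1/d},1+(t^*)^{1/d}\}\ge1$. By \eqref{eq:bound0}, $a(k)\le ck^{1/d}+1$ for all $k\le n_i$. With \eqref{eq:clair}, this gives $F_i(n_i)\le cT'+d\delta_i$.

By time $cT'+d\max_i\delta_i$, the master has therefore received $\sum_in_i=M$ results, and it can decode by Theorem~\ref{thm:main}. If all $\delta_i=0$, then $F_i(n_i)=n_i\pi_i\le T'$. \hfill$\square$

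\subsection*{Proof of Theorem \ref{thm:explicit}}

For $n\in[M]$, let $b=\lceil\log_2n\rceil$. The first $n$ results of a worker have indices $m<2^b$. For each $j$, at most $\lceil b/d\rceil$ of the digit positions $ld+j-1$ lie below $b$. Also,
\begin{equation}
\label{eq:two}
2^{\lceil b/d\rceil}\le2\cdot2^{(b-1)/d}<2n^{1/d}.
\end{equation}

\noindent\textbf{Part (a).}
The $NM$ evaluation points are distinct. Any $M$ results therefore determine $P$ by interpolation, which takes $O(M\log^2M)$ operations per entry \cite[Ch.~10]{mca}.

If $m<2^b$, then $\mathrm{rev}(m)$ is a multiple of $M/2^b$. The point $x=z_i\omega^{\mathrm{rev}(m)}$ thus satisfies $x^{2^b}=z_i^{2^b}$. At all these points, $X_j(x)$ agrees with its remainder modulo $x^{2^b}-z_i^{2^b}$. This remainder has at most $2^{\lceil b/d\rceil}$ terms, one for each residue of the exponents $e_j(\kappa)$ modulo $2^b$.

Consequently, the coefficient vectors of the first $n$ blocks $X_j(x)$ used by worker $i$ span a space of dimension at most $2^{\lceil b/d\rceil}$. The master sends such a block only if its coefficient vector is outside the span of the earlier ones, and the worker forms the others locally. The download bound follows from \eqref{eq:two}.

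\medskip
\noindent\textbf{Part (b).}
For $m<2^b$ we have $\kappa_j(m)<2^{\lceil b/d\rceil}$, so the download bound again follows from \eqref{eq:two}.

First let $\F$ have characteristic two, and choose distinct $z_1,\ldots,z_N\in\F$. Then
\[
(z+x)^{e_j(\kappa)}=\prod_{l:\,\kappa[l]=1}\bigl(z^{2^{ld+j-1}}+x^{2^{ld+j-1}}\bigr),
\]
and every exponent of $x$ in this product has the form $e_j(p)$. We may therefore define coded blocks $Y_{i,j,p}$ by
\[
X_j(z_i+x)=\sum_{p=0}^{K-1}Y_{i,j,p}\,x^{e_j(p)} .
\]
By multilinearity and the uniqueness of the representation of $m$,
\[
P(z_i+x)=\sum_{m=0}^{M-1}f\bigl(Y_{i,1,\kappa_1(m)},\ldots,Y_{i,d,\kappa_d(m)}\bigr)\,x^m .
\]
The first $n_i$ results of worker $i$ thus give $P$ modulo $(x-z_i)^{n_i}$, as in the construction of universally decodable matrices \cite{ganesan}. If $\sum_in_i=M$, the Chinese remainder theorem shows that these residues determine every polynomial of degree less than $M$. So the $M$ coefficient tensors are independent.

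Now let $\F=\mathbb{R}$, and treat the coefficients of all the blocks $Y_{i,j,p}$ as indeterminates. For each pattern with $\sum_in_i=M$, the determinant of the $M$ coefficient tensors is a polynomial with integer coefficients. We have just shown that it takes a nonzero value over a field of characteristic two, so it is not the zero polynomial. There are finitely many patterns. Hence all these determinants are nonzero, with probability one, at independent Gaussian coefficients. \hfill$\square$

\end{document}
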